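\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}

\title{Boolean Rule Sets Are Hard to Learn under 0-1 Loss,\\ Even on Uniform Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the cost of learning a Boolean rule set (a DNF formula) whose 0-1 loss is close to that of the best set of $s$ rules. The features are independent fair bits and the learner may query any label. In this setting, quasi-polynomial time suffices to match the best rule set with a black-box classifier. It also suffices to find a rule set whose size and Hamming loss are within logarithmic factors of optimal. We show that rule sets under 0-1 loss are much harder. First, it is NP-hard to approximate the optimal loss within any constant factor, even with any fixed polynomial number of rules. Under the randomized Exponential Time Hypothesis this takes time $2^{s^{\Omega(1)}}$. A factor $2^{(\log s)^{1-\delta}}$ is out of reach in quasi-polynomial time unless NP has randomized quasi-polynomial algorithms. Second, a learner that runs in time $T$ and attains near-optimal loss with a rule set of \emph{any} size yields an $O(\log^2 T)$-approximation of the Densest $k$-Subgraph optimum.
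\end{abstract}

\section{Introduction}

A rule set predicts the positive class when at least one of its rules applies, and each rule is a conjunction of simple conditions. Such models are popular because a person can read them. Fitting them to noisy data is a difficult discrete optimization problem, so practical methods simplify the objective. In particular, the column generation method of \citet{dash} and \citet{lawless} replaces 0-1 loss by \emph{Hamming loss}, which charges a negative example once for each rule that it satisfies. \citet{lawless} adopt it because their 0-1 formulation is hard to solve in practice. They also prove that minimizing it can give an arbitrarily worse classifier.

This leaves open whether a better formulation or algorithm could optimize the true loss. Known hardness results for arbitrary data distributions are an incomplete answer, since for such distributions no fast learner is known for \emph{any} type of output, even without noise. The uniform distribution isolates the question. There, long rules are irrelevant, all short rules can be listed in quasi-polynomial time, and accurate black-box classifiers can be learned in quasi-polynomial time. Any further difficulty comes from asking for a rule set and measuring it by 0-1 loss.

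\subsection{Contributions}

We show that, under complexity assumptions, this further difficulty is exponential. All our results concern the uniform distribution, and the lower bounds allow membership queries.

\begin{itemize}
\item We prove that it is NP-hard to approximate the 0-1 loss of the best $s$ rules within any constant factor using $s^C$ rules, for every constant $C$. Under quasi-polynomial reductions the factor becomes $2^{(\log s)^{1-\delta}}$ (Theorem~\ref{thm:np} and Corollary~\ref{cor:np}).
\item We remove the limit on the size of the output by a reduction from Densest $k$-Subgraph. A quasi-polynomial learner with near-optimal 0-1 loss would give a polylogarithmic approximation for that problem in quasi-polynomial time (Theorem~\ref{thm:dks}).
\item For comparison, we record that standard rounding of the master linear program approximates Hamming loss within a logarithmic factor, in quasi-polynomial time (Proposition~\ref{prop:ham}).
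\end{itemize}

Both lower bounds require accuracy that is inverse polynomial in the size of the instance. We do not settle the case of constant additive error.

\subsection{Related Work}

\textbf{Learning under the uniform distribution:} \citet{verbeurgt} learns noiseless rule sets in quasi-polynomial time by listing short rules. \citet{jackson} learns them in polynomial time with queries, but does not output a rule set. With arbitrary labels, polynomial regression matches the best rule set in quasi-polynomial time \citep{lmn,kkms}. \citet{gheorghiu} recently improved this using queries, again with an output that is not a rule set. For decision trees, a near-optimal \emph{tree} can be found in quasi-polynomial time \citep{mehta,blanc}. Our results rule out the analogous statement for rule sets.

\textbf{Hardness of learning rule sets:} Hardness for adversarial distributions goes back to \citet{pitt}. The closest result to ours is that of \citet{khot}, who show, in dual form, that a noisy disjunction is NP-hard to learn with rules of constant length. The test that we apply to Label Cover is in the same spirit. For the uniform distribution, hardness has been derived from truth-table minimization \citep{allender,feldman,khot}, and it tolerates only a logarithmic or smaller increase in size. We know of no earlier lower bound beyond quasi-polynomial time for this distribution once a polynomial increase is allowed. When rules must come from a given list, minimizing 0-1 loss is essentially Red-Blue Set Cover \citep{carr,miettinen,cmv}. Its hardness does not transfer directly, because our learner can refine any listed rule by adding conditions.

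\textbf{Techniques:} Making features expensive to read is a standard device, used for example by \citet{koch}. Our addressing gadget resembles the weighted sum function of \citet{savicky}. Covering unwanted inputs by auxiliary rules follows the reductions from partial to total truth tables \citep{allender}. We amplify a ratio that is multiplicative under products, as do \citet{dinur}. The moment estimate behind Theorem~\ref{thm:dks} is a version of known encoding arguments for the sensitivity of DNF formulas \citep{gopalan}.

\subsection{Outline of the Paper}

Section~\ref{sec:frame} defines the learning problem and the two losses. Section~\ref{sec:np} gives the reduction for rule sets of polynomial size, and Section~\ref{sec:dks} treats rule sets of any size. Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Classification Framework}\label{sec:frame}

The feature vector $x$ is uniform on $\{0,1\}^d$. The label $Y\in\{-1,1\}$ has an arbitrary distribution given $x$, and a \emph{query} at $x$ returns an independent draw from that distribution. A \emph{rule} is a conjunction of literals on distinct features, and its \emph{length} is the number of literals. For a rule set $K$, let $K(x)$ be the number of its rules that $x$ satisfies. The prediction is positive when $K(x)>0$. We write $\log$ for $\log_2$.

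\subsection{0-1 loss}

\begin{definition}[0-1 loss]
\[
\ell_{01}(K)=\Pr(Y=1,\ K(x)=0)+\Pr(Y=-1,\ K(x)>0).
\]
We write $\OPT_s$ for the minimum of $\ell_{01}(K)$ over sets of at most $s$ rules.
\end{definition}

An \emph{$\alpha$-learner} receives $d$, $s$, $\epsilon$ and query access to the labels. With probability at least $2/3$ it outputs an explicit list of rules $K$ with
\[
\ell_{01}(K)\le \alpha\,\OPT_s+\epsilon .
\]
It has \emph{polynomial size} if $|K|\le (ds/\epsilon)^{O(1)}$, whatever its running time. We repeatedly use the following consequence of the union bound:
\begin{equation}\label{eq:trunc}
\text{deleting all rules longer than $W$ changes the prediction with probability at most } |K|2^{-W}.
\end{equation}

\subsection{Hamming loss}

\begin{definition}[Hamming loss]
\[
\ell_h(K)=\Pr(Y=1,\ K(x)=0)+\E\big[K(x)\,\I(Y=-1)\big].
\]
\end{definition}

We always have $\ell_{01}\le\ell_h$. The second term of $\ell_h$ is additive over rules, so standard methods apply. Appendix~\ref{app:ham} proves the following baseline.

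\begin{proposition}[Approximating Hamming loss]\label{prop:ham}
Let $s$ and $0<\eta\le1/3$ be given, and suppose that some set of at most $s$ rules has Hamming loss at most $\eta$. From random examples, in time $(2d)^{O(\log(s/\eta))}$, one can find with probability at least $2/3$ a set of $O(s\log(1/\eta))$ rules with Hamming loss $O(\eta\log(1/\eta))$.
\end{proposition}

\section{Rule Sets of Polynomial Size}\label{sec:np}

We reduce from Label Cover. An instance is a biregular bipartite graph with sides $U,V$ and a map $\pi_{uv}:[A]\to[A]$ for each edge. An assignment $a:U\to[A]$, $b:V\to[A]$ satisfies the edge $uv$ if $\pi_{uv}(a(u))=b(v)$. For every $\gamma>0$ there is a constant $A$ such that it is NP-hard to distinguish \emph{yes} instances, where all edges can be satisfied, from \emph{no} instances, where at most a $\gamma$ fraction can \citep{arora,raz,feige}.

\begin{theorem}[Hardness of 0-1 loss]\label{thm:np}
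Labels that are close to a small rule set cannot be told apart from labels that are much farther from every rule set of polynomially larger size. Formally, for every integer $C\ge1$ there are $\gamma>0$ and a polynomial-time algorithm with the following property. Given a Label Cover instance of sufficiently large size $n$ and an integer $1\le m\le\sqrt n$, it outputs a circuit $f:\{0,1\}^d\to\{-1,1\}$ and numbers $s,\eta$ with
\[
d\le s,\qquad 1/\eta\le s,\qquad \log s=O_C(m\log n).
\]
For the labels $Y=f(x)$, a yes instance gives $\OPT_s\le\eta$, and a no instance gives $\OPT_{s^C}>2^m\eta$.
\end{theorem}

Recall that the randomized Exponential Time Hypothesis says that 3-SAT on $N$ variables has no bounded-error algorithm with running time $2^{o(N)}$.

\begin{corollary}[Lower bounds for learning]\label{cor:np}
Consider $\alpha$-learners of polynomial size, on inputs with $d,1/\epsilon\le s$.
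\begin{enumerate}
\item For constant $\alpha$, none runs in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized Exponential Time Hypothesis, none runs in time $2^{s^c}$, where $c>0$ depends only on $\alpha$ and the size exponent.
\item For $\alpha=2^{(\log s)^{1-\delta}}$ with fixed $0<\delta<1$, none runs in quasi-polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.
\end{enumerate}
\end{corollary}

The second statement should be compared with Proposition~\ref{prop:ham}. The rest of this section describes the reduction, which is analyzed in Appendices~\ref{app:probe} and~\ref{app:np}.

\subsection{Patterns and Probes}

We fix the constants
\[
L=56(C+1),\qquad q=2^{-16},\qquad D=16q^{-L-1},\qquad \gamma=\frac{q}{32D^2L^2}.
\]
Replace every vertex of $U$ by $n$ identical copies. This preserves biregularity and the optimal value. Afterwards $|U|\ge n$, and every $v\in V$ has at least $n$ neighbors.

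A \emph{pattern} $e$ consists of vertices $u_1,\dots,u_D\in U$ and a set $\Phi(e)\subseteq\{u_1,\dots,u_D\}\times[A]$ of \emph{flagged} pairs. Patterns will become negative examples. We draw one by each of the following methods with probability $1/2$.
\begin{itemize}
\item \emph{Game pattern.} Choose $v\in V$ uniformly, and choose $D$ independent uniform neighbors $u_i$ of $v$. Form $G\subseteq[A]$ by including each element independently with probability $q$. Flag $(u_i,a)$ when $\pi_{u_iv}(a)\notin G$.
\item \emph{Free pattern.} Choose the $u_i$ independently and uniformly from $U$. With probability $q$ flag nothing, and otherwise flag all pairs $(u_i,a)$.
\end{itemize}
This distribution is uniform on an explicit multiset $\cE$ of polynomial size. We treat repeated members of $\cE$ as distinct.

A rule can try to exclude patterns by checking that a few pairs are unflagged and that a few vertices are absent. The next definition describes such checks.

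\begin{definition}[Probe]
A probe is a triple $(u,\Lambda,X)$ with $\Lambda\subseteq[A]$, $u\in X\subseteq U$ and $|X|\le n/(16D^2)$. It is \emph{short} if $|\Lambda|\le L$. It \emph{fits} a pattern $e$ if, for some $i$,
\[
u_i=u,\qquad u_{i'}\notin X\ \text{ for all } i'\ne i,\qquad (u,a)\notin\Phi(e)\ \text{ for all } a\in\Lambda.
\]
An $m$-tuple of probes fits $\be\in\cE^m$ if it fits in every coordinate. The \emph{density} of a family of such tuples is the fraction of $\bu\in U^m$ that occur as the vertex tuple of some member.
\end{definition}

With a satisfying assignment, the checks made for different vertices fail on the same patterns, and 0-1 loss pays for each such pattern once. In a no instance this coordination is impossible.

\begin{lemma}[Probes fit many patterns]\label{lem:product}
In a no instance, let $\cF$ be a family of $m$-tuples of probes with density $\rho$. Suppose that each tuple has at least $m/2$ short probes. Then some member of $\cF$ fits a uniform $\be\in\cE^m$ with probability at least $(8q)^m\rho$.
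\end{lemma}

\subsection{Registers}

We next encode data so that a rule of moderate length can make only a few checks. Let $B$ be a power of two. A \emph{register} has $B$ selector bits $\sigma_c$ and $B$ records of $r$ bits each, both indexed by $c\in\mathbb F_2^{\log B}$. Its \emph{pointer} is $\sum_c\sigma_c c$, and its \emph{value} is the record at the pointer. To \emph{write} a value with \emph{shift} $\xi\in\mathbb F_2^{\log B}$, flip $\sigma_\xi$ and then overwrite the record at the new pointer. Three properties follow directly.
\begin{enumerate}
\item[(R1)] The states of a register split into $2^{B+r}$ subcubes, on each of which the value is constant. A uniform state has a uniform value.
\item[(R2)] For each fixed shift, writing a value into a uniform state gives a state that is uniform among those with that value.
\item[(R3)] For each fixed state, any given bit is flipped or overwritten for exactly one of the $B$ shifts. This shift does not depend on the value written.
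\end{enumerate}

\subsection{The Labels}

Let $M=D(A+1)+1$. The input consists of $m$ layers of registers, on disjoint bits. Each layer contains a \emph{vertex register} for each $u\in U$ and a \emph{flag register} for each $(u,a)\in U\times[A]$. It also contains, for each $e\in\cE$, exactly $M-|\{u_1,\dots,u_D\}|-|\Phi(e)|\ge1$ \emph{padding registers}.

Let $R$ be the total number of registers and set $r=\lceil\log(10R|\cE|^2)\rceil$. Let $B$ be the least power of two with $B\ge Mr$. In a vertex register, one value means \emph{on}. In every other register, $|\cE|^2$ values encode the pairs $(e,e')\in\cE^2$, which we call \emph{tags}. All remaining values are \emph{blank}. A uniform input has all registers blank with probability at least $9/10$.

A layer is in \emph{state} $(e,e')$ if the vertex registers of $e$ are on, the flag registers in $\Phi(e)$ and the padding registers of $e$ hold the tag $(e,e')$, and all its other registers are blank. Exactly $M$ of its registers are then not blank. An input \emph{displays} $\be=(e_1,\dots,e_m)$ if layer $t$ is in state $(e_t,e_{t+1})$ for every $t$, with indices modulo $m$. An input displays at most one tuple.

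We set $f(x)=-1$ in two cases: when $x$ displays some $\be$, and when $x$ contains no tag and some layer has no vertex register on. Otherwise $f(x)=1$. Finally, we put
\[
\nu=|\cE|^m2^{-rMm},\qquad \eta=q^m\nu,\qquad s=2^{7mB}.
\]
The tags allow every malformed input to be recognized from two registers. Such inputs are labeled positive, and they can be covered without error.

\section{Rule Sets of Arbitrary Size}\label{sec:dks}

A learner with quasi-polynomial time could write down more than polynomially many rules. Our second reduction shows that extra rules help very little. In Densest $k$-Subgraph we are given a graph $([n],E)$ and an integer $k$. Writing $e(S)$ for the number of edges inside $S$, the optimum is $e^*=\max_{|S|=k}e(S)$.

\begin{theorem}[Hardness without a size bound]\label{thm:dks}
A learner with near-optimal 0-1 loss approximates Densest $k$-Subgraph, however many rules it uses. Formally, suppose that a $1$-learner runs in time $T(N)\ge N$ whenever $d,s,1/\epsilon\le N$, and put $T=T(16n^4)$. Then a randomized algorithm estimates $e^*$ within a factor $O(\log^2T)$ in time $\mathrm{poly}(T)$, with probability at least $3/5$.
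\end{theorem}

The best known quasi-polynomial approximation factor for Densest $k$-Subgraph is about $n^{1/4}$ \citep{bhaskara10}. Polynomial integrality gaps persist for polynomially many rounds of the Lasserre hierarchy \citep{bhaskara12}. These results support the hypothesis that, for some $\delta>0$, no randomized algorithm achieves a factor $n^\delta$ in time $2^{n^\delta}$. Under that hypothesis, Theorem~\ref{thm:dks} excludes $T(N)=2^{N^c}$ for some $c>0$. Exhaustive search on a sample takes time $2^{N^{O(1)}}$.

For the reduction, let $b=\lceil\log k\rceil$ and $p=2^{-b}$. Each vertex $i$ receives a block of $b$ bits, and $g_i(x)\in\{0,1\}$ indicates that this block is all ones. The labels are defined by
\[
\E[Y\mid x]=-\frac1{|E|}\sum_{ij\in E}(g_i(x)-p)(g_j(x)-p).
\]
Let $x^i$ be $x$ with block $i$ set to all ones, and let $x^{ij}=(x^i)^j$. For $h(x)=\I(K(x)>0)$ we have $\E[g_ih]=p\,\E h(x^i)$ and $\E[g_ig_jh]=p^2\,\E h(x^{ij})$. Since $\E Y=0$, the loss is $1/2-\E[Yh]$, that is,
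\begin{equation}\label{eq:gamma}
\ell_{01}(K)=\frac12-\frac{p^2}{|E|}\,\Gamma(K),\qquad
\Gamma(K)=\E\sum_{ij\in E}\big[h(x^i)+h(x^j)-h(x^{ij})-h(x)\big].
\end{equation}
A rule set thus gains when two of its rules overlap, which is the very event that Hamming loss counts twice. Appendix~\ref{app:dks} proves the next lemma and deduces the theorem.

\begin{lemma}[Gain of a rule set]\label{lem:gain}
Suppose that $2\le k\le n$ and that the graph has no isolated vertices. Some set of $k$ rules has $\Gamma\ge e^*/4$. Every set of rules of length at most $W$, where $W\ge1$, has $\Gamma\le42W^2e^*$.
\end{lemma}

\section{Conclusion}\label{sec:concl}

The difficulty of 0-1 loss for rule sets is not a defect of one integer programming formulation. It remains with independent features, with membership queries, and with enough time to list every relevant rule. In the same setting, Hamming loss can be approximated well and black-box classifiers can match the best rule set. Two questions remain open. One is whether quasi-polynomial time suffices at constant additive error. The other is whether the lower bound for rule sets of arbitrary size can be based on NP-hardness alone.

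\appendix

\section{Proof of Proposition \ref{prop:ham}}\label{app:ham}

\begin{proof}
Let $\mathcal K$ contain all rules of length at most $\lceil\log(s/\eta)\rceil$. Deleting the longer rules from the promised rule set leaves Hamming loss at most $2\eta$. Put $\lambda=\ln(1/\eta)\ge1$ and $s'=\lceil20s\lambda\rceil$.

Draw $\mathrm{poly}(s,1/\eta,\log|\mathcal K|)$ examples. By Hoeffding's inequality and a union bound, two statements hold together with probability at least $0.9$. The false positive mass of each rule in $\mathcal K$ is estimated within $\eta/s$. The false negative mass of each set of at most $s'$ such rules is estimated within $\eta$.

Solve the master linear program of \citet{lawless} on the sample, with unit rule complexities. Its variables are $w_k,\zeta_i\in[0,1]$. Its constraints are $\sum_kw_k\le s$ and, for each positive example $i$, $\zeta_i+\sum_{k\in\mathcal K_i}w_k\ge1$, where $\mathcal K_i$ is the set of rules that $i$ satisfies. Its objective is the empirical Hamming loss, and its optimum is at most $4\eta$.

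Select each rule independently with probability $\min(1,\lambda w_k)$. Positive example $i$ is missed with probability at most $\eta^{1-\zeta_i}\le\eta+\zeta_i$, by convexity. The expected size is therefore at most $s\lambda$, and the expected empirical Hamming loss is at most $5\eta\lambda$. With probability at least $0.9$, neither exceeds $20$ times its bound. The true Hamming loss is then at most $100\eta\lambda+\eta+s'\eta/s$.
\end{proof}

\section{Proof of Lemma \ref{lem:product}}\label{app:probe}

We first treat one coordinate.

\begin{lemma}\label{lem:one}
In a no instance, consider a family of probes with density $\rho$. Some member fits a random pattern with probability at least $q\rho/16$. If all members are short, this probability is at least $\rho/16$.
\end{lemma}

\begin{proof}
Let $U'$ be the set of vertices that occur in the family, and keep one probe $(u,\Lambda_u,X_u)$ for each $u\in U'$. A \emph{collision} is a pair $i\ne i'$ with $u_i\in U'$ and $u_{i'}\in X_{u_i}$. For either kind of pattern, $u_i$ is uniform on $U$. Given $u_i$, and given $v$ for a game pattern, $u_{i'}$ is uniform on at least $n$ vertices. For either kind, a collision therefore has probability at most $D^2\rho/(16D^2)=\rho/16$.

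A pattern is free and has no flags with probability $q/2$. Given this, some $u_i$ lies in $U'$ with probability $1-(1-\rho)^D\ge\frac12\min(1,\rho D)$. Its probe fits if there is no collision. Since $\rho\le\min(1,\rho D)$, the overall probability of a fit is at least
\[
\frac q8\min(1,\rho D).
\]
This proves the first claim. As $D\ge1/q$, it also proves the second claim when $\rho\le q$.

Suppose now that $\rho>q$ and that all probes are short, and condition on a game pattern. Let $\rho_v$ be the fraction of neighbors of $v$ that lie in $U'$. Biregularity gives $\E\rho_v=\rho$, so $\rho_v\ge\rho/2$ with probability at least $\rho/2$. For such a $v$, the number of indices with $u_i\in U'$ is binomial with mean at least $Dq/2=8q^{-L}$. By Chebyshev's inequality, it is at least $4q^{-L}$ with probability at least $1/2$. So there are at least $4q^{-L}$ such indices with probability at least $\rho/4$.

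Let $\theta$ be the probability that two independent neighbors $u,u'$ of a random $v$ both lie in $U'$ and that $\pi_{uv}(\Lambda_u)$ meets $\pi_{u'v}(\Lambda_{u'})$. Assign to each $u$ a random element of $\Lambda_u$. Independently, assign to each $v$ the image of a random element of $\Lambda_{u'}$, for a random neighbor $u'$. Use arbitrary values where a list is missing or empty. This satisfies an expected fraction of at least $\theta/L^2$ of the edges, so $\theta\le L^2\gamma$. Hence two of the sets $\pi_{u_iv}(\Lambda_{u_i})$, $u_i\in U'$, intersect with probability at most $D^2L^2\gamma\le\rho/32$.

Thus, with probability at least $\rho(\frac14-\frac1{16}-\frac1{32})=\frac{5\rho}{32}$, there is no collision and there are at least $4q^{-L}$ pairwise disjoint projected lists. The set $G$ is independent of the choices made so far. Each list is contained in $G$ with probability at least $q^L$, independently of the others. So some list is contained in $G$ with probability at least $1-e^{-4}$, and then its probe fits. Removing the conditioning gives a probability of at least $\frac12\cdot\frac{5\rho}{32}(1-e^{-4})\ge\rho/16$.
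\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Partition $\cF$ according to the set $J$ of coordinates in which a tuple is not short. One part $\cF_J$ has density at least $2^{-m}\rho$, and $|J|\le m/2$.

Draw independent uniform $e_1,\dots,e_t\in\cE$ and $u_{t+1},\dots,u_m\in U$. Let $p_t$ be the probability that some member of $\cF_J$ fits these patterns in its first $t$ coordinates and has these vertices in its remaining coordinates. Then $p_0\ge2^{-m}\rho$.

Fix the draws outside coordinate $t$, and apply Lemma~\ref{lem:one} to the $t$-th probes of the members compatible with them. Averaging gives $p_t\ge p_{t-1}/16$ for $t\notin J$, and $p_t\ge qp_{t-1}/16$ for $t\in J$. Therefore $p_m\ge(\sqrt q/32)^m\rho=(8q)^m\rho$.
\end{proof}

\section{Proofs of Theorem \ref{thm:np} and Corollary \ref{cor:np}}\label{app:np}

\begin{proof}[Proof of Theorem \ref{thm:np}]
\emph{Parameters.} The numbers $A,D,M$ depend only on $C$, and $R,|\cE|$ are polynomial in $n$. Hence $B=O_C(\log n)$, and a circuit for $f$ can be built in polynomial time. We have $|U|\le R\le2^r$ and $r\le B$. It follows that $d=RB(1+r)\le s$ and $1/\eta\le2^{16m+mB}\le s$.

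\medskip
\emph{Yes instances.} A register in layer $t$ that holds a tag $(e,e')$ makes the following demands:
\begin{enumerate}
\item each register of layer $t$ is on, tagged or blank as prescribed by the state $(e,e')$;
\item the first padding register of $e'$ in layer $t+1$ holds a tag with first entry $e'$.
\end{enumerate}
An input that displays a tuple violates no demand. Conversely, suppose that an input contains a tag and violates no demand. Following the second demand around the cycle of layers shows that each layer is in some state, and that consecutive states agree. So the input displays a tuple.

Each violation is determined by the values of at most two registers. By (R1), the inputs with a violation are exactly a union of at most $R^22^{2(B+r)}\le2^{6B}$ rules. All these inputs are positive.

Let $a,b$ satisfy every edge. For each $\bu\in U^m$, add rules whose union is the following event: in every layer $t$, vertex register $u_t$ is on and flag register $(u_t,a(u_t))$ is blank. By (R1), this takes at most $|U|^m2^{2m(B+r)}\le2^{5mB}$ rules in total. The whole rule set has at most $s$ rules.

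This rule set is correct on inputs with a violation and on inputs with no tag. It errs on an input displaying $\be$ exactly when each $e_t$ contains a vertex $u$ with $(u,a(u))\notin\Phi(e_t)$. For a game pattern this means $b(v)\in G$, and for a free pattern it means that nothing is flagged. Both events have probability $q$. The inputs displaying a given tuple have mass at most $2^{-rMm}$. So the loss is at most $q^m|\cE|^m2^{-rMm}=\eta$.

\medskip
\emph{No instances.} Suppose that some set of at most $s^C$ rules has loss at most $2^m\eta$. Delete the rules longer than $W=7(C+1)mB$. Since $s^C2^{-W}=1/s\le\eta$, \eqref{eq:trunc} shows that the remaining set $K$ satisfies
\begin{equation}\label{eq:small}
\ell_{01}(K)\le(2^m+1)\eta .
\end{equation}

Draw a uniform input $z$ and an independent uniform shift for each register. For $\bu\in U^m$, let $z[\bu]$ be obtained by writing ``on'' into vertex register $u_t$ of layer $t$, for every $t$. For $\be\in\cE^m$, let $z[\be]$ be obtained by writing the $Mm$ non-blank values of the display of $\be$. All writes use the chosen shifts. Let $\mathcal A$ be the event that all registers of $z$ are blank, and let $\bu,\be$ be uniform and independent of everything else.

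On $\mathcal A$, the input $z[\bu]$ is positive and determines $\bu$. By (R2), for fixed $\bu$ it is uniform on a set of mass $2^{-rm}$. Likewise, on $\mathcal A$ the input $z[\be]$ is negative and determines $\be$, and for fixed $\be$ it is uniform on a set of mass $2^{-rMm}$. Summing over $\bu$ and over $\be$ gives
\begin{align}
\Pr\big(\mathcal A,\ K(z[\bu])=0\big)&\le\frac{\ell_{01}(K)}{|U|^m2^{-rm}}\le\frac{\ell_{01}(K)}{\nu}\le\frac1{10},\label{eq:pos}\\
\Pr\big(\mathcal A,\ K(z[\be])>0\big)&\le\frac{\ell_{01}(K)}{\nu}.\label{eq:neg}
\end{align}
In \eqref{eq:pos} we used $|\cE|\le2^r$, $M\ge2$ and \eqref{eq:small}.

When $K(z[\bu])>0$, let $\tau(\bu)$ be the first rule satisfied by $z[\bu]$. Consider a register other than the $m$ registers written in $z[\bu]$. Call it \emph{blocked} if a write to it would flip or overwrite a bit that appears in $\tau(\bu)$. Given $z$ and $\bu$, the shift of this register is independent of $\tau(\bu)$. By (R3), the expected number of blocked registers is at most $W/B$. With probability at least $3/4$, their number is at most $4W/B=Lm/2$.

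Call $\bu$ \emph{good} if $\mathcal A$ holds, $\tau(\bu)$ exists, and at most $Lm/2$ registers are blocked. By \eqref{eq:pos},
\begin{equation}\label{eq:good}
\Pr(\bu\text{ is good})\ge\tfrac9{10}-\tfrac1{10}-\tfrac14\ge\tfrac12 .
\end{equation}

Fix $z$ and the shifts. We associate a tuple of probes with each good $\bu$. Say that $u$ \emph{owns} its vertex register and its flag registers, and that every vertex of a pattern owns the padding registers of that pattern. In layer $t$, let $\Lambda_t$ be the set of $a$ for which flag register $(u_t,a)$ is blocked. Let $X_t$ consist of $u_t$ and all owners of blocked registers in that layer. For large $n$ we have $|X_t|\le1+DLm/2\le n/(16D^2)$, so $(u_t,\Lambda_t,X_t)$ is a probe. Since $\sum_t|\Lambda_t|\le Lm/2$, at least $m/2$ of these probes are short.

Suppose that this tuple fits $\be$. Then the $m$ writes defining $z[\bu]$ are also made in $z[\be]$. We claim that no other register written in layer $t$ is blocked:
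\begin{itemize}
\item the other $D-1$ vertices of $e_t$ lie outside $X_t$, so their vertex and flag registers are not blocked;
\item the padding registers of $e_t$ have an owner outside $X_t$, so they are not blocked;
\item if $(u_t,a)\in\Phi(e_t)$ then $a\notin\Lambda_t$, so this flag register is not blocked.
\end{itemize}
Therefore $z[\be]$ agrees with $z[\bu]$ on every bit of $\tau(\bu)$, and $K(z[\be])>0$.

Apply Lemma~\ref{lem:product} to the tuples of probes of all good $\bu$, and average over $z$ and the shifts. By \eqref{eq:good}, the left side of \eqref{eq:neg} is at least $\frac12(8q)^m$. Hence
\[
\ell_{01}(K)\ge\tfrac12\,8^m\eta>(2^m+1)\eta ,
\]
which contradicts \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:np}]
Choose $C$ so that the learner outputs at most $s^C$ rules whenever $d,1/\epsilon\le s$. Apply Theorem~\ref{thm:np} with an $m$ for which $2^m\ge\alpha+2$, and run the learner with $\epsilon=\eta$. The circuit $f$ answers its queries. In a yes instance the output has loss at most $(\alpha+1)\eta$ with probability at least $2/3$. In a no instance its loss always exceeds $(\alpha+2)\eta$. We distinguish these cases by estimating the loss within $\eta/3$, in time $\mathrm{poly}(s)$.

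For constant $\alpha$, take $m$ constant. Then $s$ is polynomial in the number $N$ of variables of the 3-SAT formula from which the Label Cover instance is built. For small enough $c$ we have $2^{s^c}=2^{o(N)}$, which proves the first statement.

For the second, take $m=\lceil(\log n)^{1/\delta}\rceil$. Then $s=2^{\mathrm{polylog}\,n}$, and $(\log s)^{1-\delta}=O\big((m\log n)^{1-\delta}\big)=o(m)$. So $2^m\ge\alpha+2$ for large $n$.
\end{proof}

\section{Proofs of Lemma \ref{lem:gain} and Theorem \ref{thm:dks}}\label{app:dks}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
Note that $1/(2k)<p\le1/k$. Since there are no isolated vertices, $e^*\ge\lfloor k/2\rfloor\ge k/3$. Let $\Delta_{ij}(x)$ be the summand in \eqref{eq:gamma}.

For the lower bound, take an optimal set $S$ and the rules $g_i$, $i\in S$. If $h(x)=1$ then every $\Delta_{ij}(x)$ is zero. If $h(x)=0$ then $\Delta_{ij}(x)=\I(i,j\in S)$. Hence $\Gamma=(1-p)^ke^*\ge e^*/4$.

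For the upper bound, let $F(x)$ be the set of blocks used by the first rule that $x$ satisfies, with $F(x)=\emptyset$ if there is none. Then $|F(x)|\le W$. Moreover, if $h(x)=1$ and $h(x')=0$, then $x$ and $x'$ differ in a block of $F(x)$. Let $Q(x)=\{i:h(x^i)=1\}$ when $h(x)=0$, and let $Q(x)=\emptyset$ otherwise.

\emph{A pointwise bound.} Suppose that $h(x)=1$. Then $\Delta_{ij}\le1$, and $\Delta_{ij}>0$ requires $h(x^i)=h(x^j)=1$ and $h(x^{ij})=0$. In that case one endpoint, say $i$, lies in $F(x)$, and $j\in F(x^i)$. There are at most $W^2$ such pairs.

Suppose instead that $h(x)=0$. If $i\in Q(x)$ and $h(x^{ij})=0$, then $j\in F(x^i)$. It follows that
\[
\Delta_{ij}\le\I(i,j\in Q)+\I\big(i\in Q,\ j\in F(x^i)\big)+\I\big(j\in Q,\ i\in F(x^j)\big).
\]
In both cases,
\begin{equation}\label{eq:point}
\sum_{ij\in E}\Delta_{ij}(x)\le W^2+W|Q(x)|+e(Q(x)).
\end{equation}

\emph{Moments of $|Q|$.} The input $x^i$ is distributed as $x$ conditioned on $g_i(x)=1$. Also, $i\in Q(x)$ implies $i\in F(x^i)$. Therefore
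\begin{equation}\label{eq:first}
\E|Q|\le\sum_i\Pr\big(i\in F(x^i)\big)=\frac1p\sum_i\Pr\big(g_i(x)=1,\ i\in F(x)\big)\le\frac Wp .
\end{equation}
Now consider ordered pairs $i\ne j$ in $Q(x)$. At most $W|Q(x)|$ of them have $h(x^{ij})=0$. For the others, $F(x^{ij})$ contains $i$ or $j$, because $h(x)=0$. By symmetry, their expected number is at most
\begin{align*}
2\sum_{i\ne j}\Pr\big(i\in F(x^i),\ j\in F(x^{ij})\big)
&=\frac2p\sum_{i\ne j}\Pr\big(g_i(x)=1,\ i\in F(x),\ j\in F(x^j)\big)\\
&\le\frac{2W}p\sum_j\Pr\big(j\in F(x^j)\big)\le\frac{2W^2}{p^2},
\end{align*}
where the last step is \eqref{eq:first}. Consequently,
\[
\E|Q|^2\le(1+W)\frac Wp+\frac{2W^2}{p^2}\le\frac{4W^2}{p^2}\le16W^2k^2 .
\]

\emph{Conclusion.} Every vertex set $Q$ satisfies $e(Q)\le e^*(1+2|Q|^2/k^2)$. This is immediate if $|Q|\le k$, and otherwise it follows by averaging over the $k$-subsets of $Q$. Taking expectations in \eqref{eq:point} gives
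\[
\Gamma\le W^2+2W^2k+e^*(1+32W^2)\le W^2(3k+33e^*)\le42W^2e^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dks}]
Delete isolated vertices. The problem is trivial if $k=1$ or if fewer than $k$ vertices remain, so we may assume that Lemma~\ref{lem:gain} applies. Put $\kappa=p^2/|E|\ge1/(2n^4)$. Run the learner with $d=nb$, $s=k$ and $\epsilon=\kappa/8$. Its queries can be answered in polynomial time.

With probability at least $2/3$, by \eqref{eq:gamma} and Lemma~\ref{lem:gain}, the output $K$ satisfies
\[
\Gamma(K)\ge e^*/4-1/8\ge e^*/8 .
\]
It has at most $T$ rules. Let $W=\lceil\log(T/\kappa)\rceil=O(\log T)$. By \eqref{eq:trunc}, deleting the rules longer than $W$ changes the loss by at most $\kappa$, and so changes $\Gamma$ by at most $1$. Lemma~\ref{lem:gain} then gives $\Gamma(K)\le43W^2e^*$.

Finally, $\Gamma(K)$ is the mean of a variable that we can evaluate and that has absolute value at most $2|E|$. Polynomially many samples estimate it within $1/16$ with probability at least $0.99$. The estimate then lies between $e^*/16$ and $44W^2e^*$.
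\end{proof}

\end{document}
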